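# The Minimax Holomorphic Width of Log-Concave Probability Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order solvers for the probability-flow ODE converge quickly when its trajectories extend holomorphically to a wide strip around real time. Becker, Kargin, Hassibi, Ozdaglar and Parrilo proposed choosing the interpolant schedule to maximize this width. They obtained *elliptic schedules* for Gaussian targets, and asked whether the factor $\sqrt d$ in their log-concave bounds is intrinsic. We determine the optimal width $\omega_\star$ for strongly log-concave targets up to universal constants. For every dimension $d$, seed radius $B>0$, condition number $\kappa\ge2$ and smoothing level $\sigma\le1/2$,
$$
\frac1{\omega_\star}\asymp(B+\sqrt d)\log\min\{\kappa,\sigma^{-2}\}+\sqrt{dL}+L,\qquad L=\log_+\frac1{\kappa\sigma^2}.
$$
Thus no schedule removes the factor $\sqrt d$, even for arbitrarily small seeds. The elliptic schedule is optimal up to constants when $\log(1/\sigma)=O(\log\kappa)$, but can lose an unbounded factor otherwise. An explicit retiming of it is optimal up to constants in every regime. We also show that any deterministic solver needs $\Omega(B)$ exact score queries to compute the flow map on the ball of radius $B$ to accuracy $c/B$.

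## 1 Introduction

A stochastic interpolant connects Gaussian noise to a target $\pi$ on $\mathbb R^d$, and its probability-flow ODE (PF-ODE) turns a Gaussian seed into a sample (Albergo et al., 2025). The interpolant schedule sets the clock of this ODE. Changing the clock leaves the endpoint fixed, but moves the singularities of the trajectories in complex time. Their distance from the real axis controls the step size of collocation methods.

Becker et al. (2026) made this distance a design criterion. For Gaussians of condition number $\kappa$, their elliptic schedule gives a strip of width of order $1/\log\kappa$. For strongly log-concave targets smoothed at level $\sigma$, and seeds of norm at most $B$, their Theorem 5.1 gives
$$
\omega_\star\gtrsim\frac1{(B+\sqrt{d\log\kappa})\log(1/\sigma)}. \tag{1}
$$
Their upper bound comes from Gaussians and depends on neither $d$ nor $B$. This leaves the following question.

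> *How wide a strip can any schedule guarantee over all strongly log-concave targets, and which schedule attains it?*

### 1.1 Contributions

**1. The minimax width.** We determine $\omega_\star$ up to universal constants, jointly in all four parameters (Theorem 3.1). The factor $\sqrt d$ in (1) is necessary and the factor $\sqrt{\log\kappa}$ is not. For fixed $\kappa$ and large $d$, the factor $\log(1/\sigma)$ can be reduced to its square root.

**2. A speed limit for every schedule.** We find the worst-case radius of holomorphy at each noise level below a fixed constant, and prove that no change of clock evades it (Propositions 3.2 and 3.3). The hard targets are explicit perturbations of Gaussians.

**3. An optimal schedule.** We construct a schedule that attains the optimal order (Definition 3.5), and quantify the loss of the whole elliptic family (Corollary 4.1). One ingredient is a bound on the noise prediction along every trajectory that does not depend on $\kappa$ (Lemma 3.4).

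**4. A lower bound for all deterministic solvers.** Computing the flow map to high accuracy on a ball of radius $B\ge\sqrt d$ takes $\Omega(\sqrt d)$ exact score queries, whether or not the solver uses analyticity (Theorem 4.2).

The proofs are in the appendices.

### 1.2 Related Work

**Schedules and analytic trajectories.** Collocation for sampling goes back to Lee et al. (2018), and Gatmiry et al. (2026) applied it to the PF-ODE. The closest work is Becker et al. (2026). We take from them the width problem, the elliptic clock, and the method of extending a trajectory by complex tilting of a real posterior. We sharpen both estimates on which that method rests. They also show that trajectories can fail to be analytic at the terminal time when there is no smoothing. Theorem 3.1 gives the rate at which the width vanishes as the smoothing is removed.

**Complex zeros of smoothed densities.** Gao and Jiao (2026) find sharp radii of analyticity for the noise predictor of arbitrary targets, including a relative radius of order $d^{-1/2}$ in the noise scale. Their examples rely on competition between separated mixture components, and they vary position and noise independently. Our targets are strongly log-concave, and our obstruction applies to trajectories under every change of time. The zeros we construct are analogues of the complex-temperature zeros of Fisher (1965). Cosine perturbations of a Gaussian were used for a different lower bound by Chewi et al. (2021).

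**Query complexity.** Xun and Price (2026) prove a $\widetilde\Omega(\sqrt d)$ lower bound for sampling multimodal targets from approximate scores. For $\kappa=2$ and constant total-variation error, $d^{o(1)}$ exact first-order queries suffice (OpenAI, 2026). Our lower bounds concern the flow map at worst-case seeds, so they are consistent with that result.

## 2 Preliminaries

The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are universal. We write $\gamma$ for the standard Gaussian density and $S_\omega=\{t\in\mathbb C:|\operatorname{Im}t|<\omega\}$. On $\mathbb C^d$, the product $x\cdot y$ is bilinear and $|x|$ is the Hermitian norm.

### 2.1 Stochastic Interpolants

Let $\mathsf P_\kappa$ be the class of centered laws $\pi\propto e^{-V}$ with $V\in C^2(\mathbb R^d)$ and $I\preceq\nabla^2V\preceq\kappa I$. For $\theta\in\mathbb R$, consider the interpolant with noise coefficient $\operatorname{sech}\theta$ and signal coefficient $\tanh\theta$. Its signal-to-noise ratio (SNR) is $\sinh^2\theta$. Let $X_\theta(z)$ be its PF-ODE trajectory with $X_0(z)=z$.

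With $s=\sinh\theta$, the rescaled trajectory $Z_s=X_\theta\cosh\theta$ solves
$$
\frac{dZ_s}{ds}=M(s,Z_s),\qquad Z_0=z, \tag{2}
$$
where $M(s,Z)$ is the mean of the posterior
$$
\nu_{s,Z}(dy)\propto\exp\big(-V(y)+sZ\cdot y-s^2|y|^2/2\big)\,dy .
$$
By the Brascamp–Lieb inequality, this posterior has covariance at most $(1+s^2)^{-1}I$. Hence $M$ is globally Lipschitz in $Z$, and (2) has a unique solution for all real $s$. The *noise prediction* along the trajectory is $U_s=Z_s-sM(s,Z_s)$.

### 2.2 Problem Setup

A variance-preserving schedule is a pair $(\alpha_t,\beta_t)=(\cos\varphi(t),\sin\varphi(t))$ whose phase $\varphi$ increases strictly from $0$ to $\pi/2$ on $[0,1]$. The target smoothed at level $\sigma$ is the law of $\sigma G+\sqrt{1-\sigma^2}\,y$, with independent $G\sim\gamma$ and $y\sim\pi$. Its trajectories under this schedule are
$$
\widetilde X_t(z)=X_{\theta(t)}(z),\qquad\tanh\theta(t)=\sqrt{1-\sigma^2}\,\beta_t .
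$$
Thus $\theta(t)$ runs from $0$ to $\theta_\sigma=\operatorname{arccosh}(1/\sigma)$.

**Problem 2.1** (Becker et al., 2026). The *width* of a schedule is the supremum of those $\omega$ for which $t\mapsto\widetilde X_t(z)$ extends holomorphically to $S_\omega$ for all $\pi\in\mathsf P_\kappa$ and all real $|z|\le B$. Determine the supremum $\omega_\star(\kappa,d,B,\sigma)$ of the width over all schedules.

Unless stated otherwise, $d\ge1$, $B>0$, $\kappa\ge2$ and $0<\sigma\le1/2$.

## 3 The Minimax Width

**Theorem 3.1** (Minimax holomorphic width). *Let $\kappa_\sigma=\min\{\kappa,\sigma^{-2}\}$ and $L=\max\{0,\log(1/(\kappa\sigma^2))\}$. Then*
$$
\frac1{\omega_\star(\kappa,d,B,\sigma)}\asymp\Lambda:=(B+\sqrt d)\log\kappa_\sigma+\sqrt{dL}+L .
$$
*The schedule of Definition 3.5 has width at least $c/\Lambda$, and its phase is holomorphic on $S_{c/\Lambda}$.*

The upper bound on $\omega_\star$ assumes neither regularity of the schedule nor boundedness of the extensions.

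### 3.1 The Local Radius and the Speed Limit

The quantity $\Lambda$ is, up to constants, the integral over $[0,\theta_\sigma]$ of a local cost $\mu$, defined by
$$
q(\theta)=1+\frac{\cosh^2\theta}\kappa,\qquad\ell(\theta)=1+\log q(\theta),\qquad
\mu(\theta)=1+\sqrt{\frac d{\ell(\theta)}}+\frac B{\sqrt{q(\theta)\ell(\theta)}}. \tag{3}
$$

**Proposition 3.2** (Local extension). *For every $\pi\in\mathsf P_\kappa$ and $|z|\le B$, the map $\theta\mapsto X_\theta(z)$ extends holomorphically to*
$$
\mathcal D=\bigcup_{\theta_0\in\mathbb R}\{\theta\in\mathbb C:|\theta-\theta_0|<c/\mu(\theta_0)\}.
$$

**Proposition 3.3** (Speed limit). *Let $\theta(t)$ be strictly increasing near $t_0\in\mathbb R$, with $\theta(t_0)\ge1/2$. Suppose that $t\mapsto X_{\theta(t)}(z)$ extends holomorphically to $\{|t-t_0|<\omega\}$ for every $\pi\in\mathsf P_\kappa$ and $|z|\le B$. Then $\theta$ is analytic at $t_0$, and*
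$$
\theta'(t_0)\,\mu(\theta(t_0))\le C/\omega .
$$

Taking $\theta(t)=t$ shows that the worst-case radius of convergence at each $\theta\ge1/2$ has order $1/\mu(\theta)$.

**Motivation.** Rotating the noise variance by a complex angle $\eta$ can amplify a radially oscillating perturbation of the density by $e^{cd\eta^2}$. At the noise level $\theta$, the curvature bounds allow such a perturbation an amplitude of about $1/q$. It can therefore cancel the Gaussian part of the density once $d\eta^2$ is of order $\ell$. This gives the middle term of $\mu$. The last term comes from a large seed, which carries the posterior quickly across a ripple in the density.

The next estimate removes the factor $\sqrt{\log\kappa}$ from (1).

**Lemma 3.4** (Noise prediction along a trajectory). *For every $\pi\in\mathsf P_\kappa$, $z\in\mathbb R^d$ and $s=\sinh\theta$,*
$$
|U_s|\le\tfrac43|z|+2\sqrt d\qquad\text{and}\qquad|U_s|\le C(|z|+\sqrt d)/\sqrt{q(\theta)} .
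$$

### 3.2 The Retimed Elliptic Schedule

The speed limit suggests spending time proportional to $\mu$ at each noise level.

**Definition 3.5** (Retimed elliptic schedule). Let $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ be the Jacobi functions with parameter $m=1-\sigma^2$ and quarter-period $K$. Put
$$
\vartheta(\rho)=\operatorname{artanh}(\sqrt m\operatorname{sn}\rho),\qquad\Gamma(\rho)=\int_0^\rho\mu(\vartheta(r))\,dr .
$$
The schedule is $(\alpha_t,\beta_t)=(\operatorname{cn}\rho(t),\operatorname{sn}\rho(t))$, where $\rho(t)=\Gamma^{-1}(t\,\Gamma(K))$.

A constant $\mu$ would give the elliptic schedule. When $B\lesssim\sqrt d$, the new schedule has three phases, away from its endpoints and up to constants. The log-SNR grows linearly in time until the SNR reaches $\kappa$. It then grows *quadratically* until $\log(\mathrm{SNR}/\kappa)$ reaches order $d$, and linearly after that.

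## 4 Consequences for Schedules and Solvers

### 4.1 Width of the Elliptic Family

The elliptic schedule with parameter $\widehat\kappa\ge1$ is $(\operatorname{cn}(\widehat Kt),\operatorname{sn}(\widehat Kt))$, with Jacobi parameter $1-1/\widehat\kappa$ and quarter-period $\widehat K$.

**Corollary 4.1.** *For $\widehat\kappa=\sigma^{-2}$, the elliptic schedule has width of order $1/((B+\sqrt d)\log(1/\sigma))$. For every $\widehat\kappa\ge1$, its width is at most $C/(\sqrt d\log(1/\sigma))$.*

The elliptic schedule is therefore optimal up to constants when $\log(1/\sigma)\lesssim\log\kappa$. For fixed $\kappa$ and $B\lesssim\sqrt d$, the best elliptic schedule loses a factor of order $\min\{\sqrt d,\sqrt{\log(1/\sigma)}\}$.

### 4.2 Score-Oracle Complexity of the Flow Map

**Theorem 4.2.** *There are universal constants $c,B_0>0$ such that the following holds for $B\ge B_0$. Suppose a deterministic algorithm makes at most $cB$ adaptive exact score queries, at arbitrary points and noise levels, and returns an estimate of $\widetilde X_1(Be_1)$. Then its error is at least $c/B$ for some $\pi\in\mathsf P_\kappa$.*

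The sampler of Becker et al. (2026, Theorem 5.2) approximates the flow map uniformly on a ball of radius $B\ge\sqrt d$. Their collocation method reaches accuracy $c/B$ there with $B\operatorname{polylog}(\kappa,B,1/\sigma)$ queries. Theorem 4.2 shows that this is optimal up to logarithms.

## 5 Discussion

The factor $\sqrt d$ is intrinsic to the holomorphic width of $\mathsf P_\kappa$. It is also intrinsic to deterministic high-accuracy computation of the flow map on a ball containing most Gaussian seeds. Both statements concern the worst seed in the ball, and neither is a lower bound for sampling in distribution. Our hard targets vary with the noise level, so the optimal width for a schedule tuned to one known target remains open.

# Appendix

## A Organization

Appendix B proves Lemma 3.4 and Proposition 3.2. Appendix C proves Proposition 3.3. Appendix D deduces Theorem 3.1 and Corollary 4.1, and Appendix E proves Theorem 4.2.

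## B Holomorphic Extension of Trajectories

### B.1 Proof of Lemma 3.4

Reflecting the target reverses $s$, so assume $s\ge0$. Write $M_s=M(s,Z_s)$ and let $y_s\sim\nu_{s,Z_s}$. Integration by parts gives
$$
\mathbb E\nabla V(y_s)=sU_s,\qquad\mathbb E[\nabla V(y_s)\cdot(y_s-M_s)]=d-s^2\operatorname{tr}\operatorname{Cov}(y_s)\le d .
$$
For independent $y_s$ and $y_r$, convexity gives $\mathbb E[(\nabla V(y_s)-\nabla V(y_r))\cdot(y_s-y_r)]\ge0$. Expanding,
$$
sU_s\cdot(M_r-M_s)\le rU_r\cdot(M_r-M_s)+2d. \tag{4}
$$
By (2), $(Z_s/s)'=-U_s/s^2$. Since $M_s=(Z_s-U_s)/s$, we get for $0<r\le s$
$$
r(M_r-M_s)=\overline U-U_r,\qquad\overline U=\int_r^s\frac r{a^2}U_a\,da+\frac rsU_s. \tag{5}
$$
The weights defining $\overline U$ are nonnegative and have total mass one.

Let $N$ be the maximum of $|U|$ on an interval $[0,S]$, attained at $s$. If $s=0$, then $N=|z|$. Otherwise, (5) bounds the right side of (4) by
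$$
|U_r|(N-|U_r|)+2d\le N^2/4+2d .
$$
Equation (2) also gives $U_s-z=\int_0^s(M_r-M_s)\,dr$. Therefore
$$
N^2-N|z|\le U_s\cdot(U_s-z)=\frac1s\int_0^ssU_s\cdot(M_r-M_s)\,dr\le\frac{N^2}4+2d .
$$
Hence $N\le N_0:=\frac43|z|+2\sqrt d$, which is the first claim.

Now take $s\ge r=\sqrt\kappa$. By (5), $|M_r-M_s|\le2N_0/r$. Since $\nabla V$ is $\kappa$-Lipschitz,
$$
|sU_s-rU_r|\le\kappa\,\mathbb E|y_s-y_r|\le\kappa(2N_0+2\sqrt d)/r .
$$
Thus $|U_s|\le4N_0\min\{1,\sqrt\kappa/s\}$ for all $s>0$. The second claim follows from $q\le3/2+s^2/\kappa$. ∎

### B.2 Complex Tilting of Nearly Gaussian Laws

We use Caffarelli's contraction theorem in the following form (Caffarelli, 2000; Chewi and Pooladian, 2023). If $\nabla^2V_1\preceq a_1I$ and $\nabla^2V_2\succeq a_2I\succ0$, then the Brenier map from the probability density $e^{-V_1}$ to the probability density $e^{-V_2}$ is $\sqrt{a_1/a_2}$-Lipschitz.

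**Lemma B.1.** *Let $\xi$ be centered in $\mathbb R^d$, with density $e^{-P}$ and $I\preceq\nabla^2P\preceq(1+a)I$. Let $\ell\ge1$ satisfy $\min\{a,1\}\le6e^{-\ell}$, and put $R=\sqrt{d+\ell}$. There are universal $c_0,C_0>0$ with the following property. If $\chi\in\mathbb C^d$ and $\eta\in\mathbb C$ satisfy $|\chi|\le c_0\sqrt\ell$ and $|\eta|\le c_0\sqrt\ell/R$, then the ratio*
$$
\mathfrak m(\chi,\eta)=\frac{\mathbb E[\xi e^{\chi\cdot\xi+\eta|\xi|^2}]}{\mathbb E[e^{\chi\cdot\xi+\eta|\xi|^2}]}
$$
*has a nonzero denominator, and $|\mathfrak m(\chi,\eta)|\le C_0R$.*

*Proof.* Take $c_0\le1/4$. Absorb the real parts of $\chi$ and $\eta$ into the law, and call the tilted vector $\xi'$. Its potential has Hessian between $pI$ and $(p+a)I$, where $p=1-2\operatorname{Re}\eta\in[1/2,3/2]$.

A law with curvature at least $p$ has mean squared distance at most $d/p$ from its mode. So the original mode has norm at most $\sqrt d$. The tilted potential has gradient at most $R$ there, so the mode moves by at most $2R$. Hence $\mathbb E|\xi'|^2\le CR^2$.

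Apply Caffarelli's theorem to the Brenier map $T$ from $\gamma$ to the law of $\xi'$, and to its inverse. This gives $(p+a)^{-1/2}I\preceq\nabla T\preceq p^{-1/2}I$ almost everywhere. With $G\sim\gamma$, we may therefore write
$$
\xi'=\xi_G+\Delta(G),\qquad\xi_G=\mathbb E\xi'+G/\sqrt p ,
$$
where $\Delta$ has mean zero and is $Ce^{-\ell}$-Lipschitz. The Gaussian Poincaré inequality gives $\|\Delta\|_{L^2}\le C\sqrt d\,e^{-\ell}$.

Let $\Theta(x)=\operatorname{Im}\chi\cdot x+(\operatorname{Im}\eta)|x|^2$. The gradient in $G$ of $\Theta(\xi')-\Theta(\xi_G)$ is
$$
(\nabla\Delta)^{\top}\big(\operatorname{Im}\chi+2(\operatorname{Im}\eta)\xi'\big)+2p^{-1/2}(\operatorname{Im}\eta)\Delta .
$$
By the Poincaré inequality again, there is a real constant $\psi$ with
$$
\|\Theta(\xi')-\Theta(\xi_G)-\psi\|_{L^2}\le\varepsilon:=Cc_0\sqrt\ell\,e^{-\ell}.
$$

Put $\phi=\mathbb Ee^{i\Theta(\xi_G)}$. For $b\in\mathbb R^d$ and $t\in\mathbb R$,
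$$
\big|\mathbb Ee^{i(b\cdot G+t|G|^2)}\big|=(1+4t^2)^{-d/4}e^{-|b|^2/(2+8t^2)}\ge e^{-dt^2-|b|^2/2}.
$$
Thus $|\phi|\ge e^{-Cc_0^2\ell}$. For small $c_0$, this gives $|\phi|\ge e^{-\ell/2}\ge2\varepsilon$. Hence $|\mathbb Ee^{i\Theta(\xi')}|\ge|\phi|/2$.

For the numerator, Gaussian integration gives
$$
\mathbb E[\xi_Ge^{i\Theta(\xi_G)}]=\phi\,\frac{p\,\mathbb E\xi'+i\operatorname{Im}\chi}{p-2i\operatorname{Im}\eta},
$$
which has norm at most $CR|\phi|$. Replacing $\xi_G$ by $\xi'$ changes this norm by at most $\|\Delta\|_{L^2}+\varepsilon\|\xi_G\|_{L^2}\le CR|\phi|$. ∎

### B.3 Proof of Proposition 3.2

Fix $\theta_0\in\mathbb R$. Put $s_0=\sinh\theta_0$, $\lambda=\cosh\theta_0$ and $\ell=\ell(\theta_0)$. Let $M_\circ$ and $U_\circ$ be the posterior mean and the noise prediction at $s_0$.

Under the posterior, $\xi=\lambda(y-M_\circ)$ satisfies the hypotheses of Lemma B.1 with $a=(\kappa-1)/\lambda^2$. Indeed, $e^\ell=e(1+\lambda^2/\kappa)\le6\max\{1,\lambda^2/\kappa\}$.

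Substitute $s=s_0+\lambda\zeta$ and $Z=sM_\circ+U_\circ+W$, and write $u_0=s_0/\lambda$. Equation (2) becomes
$$
\frac{dW}{d\zeta}=\mathfrak m\big(\zeta U_\circ+(u_0+\zeta)W,\ -u_0\zeta-\zeta^2/2\big),\qquad W(0)=0 .
$$
Let $r=c_1\sqrt\ell/(R+|U_\circ|)$, with $c_1$ a small universal constant. On the set $|\zeta|<r$, $|W|<C_0Rr$, Lemma B.1 shows that the right side is holomorphic and bounded by $C_0R$. The existence theorem for holomorphic ODEs gives a solution on $|\zeta|<r$. Lemma 3.4 gives $r\ge c/\mu(\theta_0)$.

For $|\theta-\theta_0|\le1$, we have $|\sinh\theta-s_0|\le2\lambda|\theta-\theta_0|$ and $\cosh\theta\ne0$. So $X_\theta$ extends to a disc of radius $c/\mu(\theta_0)$ about $\theta_0$. Two overlapping discs with real centers share a real interval, so these extensions agree on overlaps. ∎

## C Proof of Proposition 3.3: The Speed Limit

We use the following consequence of Schottky's theorem (Conway, 1978, Chapter XII) and Cauchy's estimate.

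**Lemma C.1** (Omitted values). *Let $f$ be holomorphic on $|t-t_0|<r$ and omit two values $a_1\ne a_2$. If $|f(t_0)-a_1|\le4|a_1-a_2|$, then $|f'(t)|\le C|a_1-a_2|/r$ for $|t-t_0|\le r/4$.*

Write $\mathbb D=\{|t-t_0|<\omega\}$, and evaluate $q$ and $\ell$ at $\theta(t_0)$.

### C.1 The Clock and the Test Targets

For $\pi=\mathcal N(0,vI)$ with $v\in(1/\kappa,1)$, the trajectory is $A_v(t)z$, where
$$
A_v^2=1-(1-v)w,\qquad w=\tanh^2\theta(t).
$$
Hence $A_v$ and $w$ extend holomorphically to $\mathbb D$, and $\theta$ is analytic at $t_0$.

The function $A_v$ has no zeros. Otherwise, by the open mapping theorem, $w$ would attain $1/(1-v')$ for all $v'$ near $v$. Each such point is a critical point of $w$, because $1-(1-v')w$ is a square. A nonconstant holomorphic function has only countably many critical points.

Let $v$ be the point of $[4/(3\kappa),3/4]$ closest to $\sinh^{-2}\theta(t_0)$. The function
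$$
\tau(t)=\frac{1-w}{A_v^2}=\frac1{1+v\sinh^2\theta(t)}
$$
is holomorphic and nonconstant on $\mathbb D$. Write $\tau_0=\tau(t_0)$. The choice of $v$, and the identity $\tau'=-2\tau(1-\tau)\theta'\coth\theta$, give
$$
\tau_0\le5/6,\qquad1/\tau_0\le2q\le e^\ell,\qquad\theta'(t_0)\le3|\tau'(t_0)|/\tau_0. \tag{6}
$$

Let $H>0$ be smooth, bounded and even, with $\|\nabla^2\log H\|\le1/4$. Let $\pi_H$ be the law of $\sqrt v\,y$, where $y$ has density proportional to $\gamma H$. Then $\pi_H\in\mathsf P_\kappa$. Define
$$
h_\tau(x)=\mathbb EH(\sqrt{1-\tau}\,x+\sqrt\tau\,G).
$$
The normalized trajectory $x_z(t)=X_{\theta(t)}(z)/A_v(t)$ is holomorphic on $\mathbb D$. As a function of real $\tau$, it solves
$$
\frac{dx}{d\tau}=-\frac{\nabla\log h_\tau(x)}{2(1-\tau)},\qquad x|_{\tau=1}=z. \tag{7}
$$
This flow transports $\gamma$ to $\gamma h_\tau/\mathbb EH(G)$. Since $H$ is even, $x_0\equiv0$.

### C.2 Holomorphic Trajectories Avoid Zeros of the Density

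**Lemma C.2.** *Suppose $h_\tau(x)$ extends holomorphically to $(\mathbb C\setminus E)\times\mathbb C^d$, where $E$ is finite and disjoint from $\mathbb R$. If $|z|<B$, $t_*\in\mathbb D$ and $\tau(t_*)\notin E$, then $h_{\tau(t_*)}(x_z(t_*))\ne0$.*

*Proof.* Consider the set of $t\in\mathbb D$ at which $\tau(t)\in E\cup\{1\}$ or $h_{\tau(t)}(x_z(t))=0$. It is closed and countable, and it does not contain $t_0$. Choose a small circle about $t_*$ that avoids this set and encloses no point of $\tau^{-1}(E)$. Join $t_0$ to the circle by a path that also avoids the set.

Along the path and the circle, the vector field in (7) is holomorphic near the graph of $x_z$. Solutions with nearby data at $t_0$ therefore continue along them and depend holomorphically on the data. For real seeds $z'$ near $z$, these solutions equal $x_{z'}$, by uniqueness of analytic continuation.

It follows that the quotients $(x_{z+\epsilon e_j}-x_z)/\epsilon$ converge uniformly near the path and the circle as $\epsilon\to0$. They are holomorphic on all of $\mathbb D$, so by the maximum principle they also converge inside the circle. Their limits form a matrix $J(t)$ that is holomorphic on a connected open set containing $t_0$ and $t_*$ and avoiding $\tau^{-1}(E)$.

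For real $t$ near $t_0$, the change-of-variables formula gives
$$
\gamma(x_z(t))\,h_{\tau(t)}(x_z(t))\det J(t)=\gamma(z)\,\mathbb EH(G)\ne0 .
$$
By the identity theorem this holds at $t_*$, with $\gamma$ extended as an entire function. ∎

### C.3 The Three Terms of $\mu$

**i. A ripple seen from the origin.** Choose $k\ge1$ with $k^2\tau_0=2\log(8k^2)$. By (6), $4\le k^2\tau_0\le C\ell$. Take
$$
H(y)=1+\frac{\cos(ky_1)}{8k^2},\qquad\text{so that}\qquad h_\tau(x)=1+\frac{\cos(k\sqrt{1-\tau}\,x_1)}{8k^2e^{k^2\tau/2}} .
$$
Then $\|\nabla^2\log H\|\le1/7+1/49<1/4$, and $h$ is entire. By Lemma C.2 with $z=0$, the function $\tau(t)$ omits
$$
-\tau_0\Big(1+\frac{i\pi j}{\log(8k^2)}\Big)\qquad\text{for every odd integer }j.
$$
Choose an odd $j$ with $\pi j/\log(8k^2)\in[1,5]$, and apply Lemma C.1 to the values indexed by $\pm j$. This gives
$$
|\tau'(t)|\le C\tau_0/\omega\qquad\text{for }|t-t_0|\le\omega/4. \tag{8}
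$$
By (6), $\theta'(t_0)\le C/\omega$.

**ii. The same ripple seen from a large seed.** Suppose $B\ge2$. Let $z=(B/2)e_1$, and write $x_1(t)$ for the first coordinate of $x_z(t)$. By (8), $|\tau(t)-\tau_0|\le\tau_0/10$ on a disc $|t-t_0|<c\omega$. There $0<\operatorname{Re}\tau<1$, so both $\sqrt{1-\tau}$ and
$$
b=\log(8k^2)+\frac{k^2\tau}2+\log\Big(1+\sqrt{1-(8k^2e^{k^2\tau/2})^{-2}}\Big)
$$
are holomorphic, and $\cosh b=8k^2e^{k^2\tau/2}$. By Lemma C.2, the function
$$
f=k\sqrt{1-\tau}\,x_1-ib
$$
omits every odd multiple of $\pi$.

We have $|\operatorname{Im}f(t_0)|\le2k^2\tau_0$. Choose one omitted value within $\pi$ of $\operatorname{Re}f(t_0)$, and a second whose distance from the first lies in $[k^2\tau_0,k^2\tau_0+2\pi]$. Lemma C.1 gives $|f'(t_0)|\le Ck^2\tau_0/\omega$.

For real arguments, $|\partial_1\log h_\tau|\le\sqrt{1-\tau}/7$. Integrating (7) gives $|x_1(t_0)-B/2|\le1/7$. Hence
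$$
|\operatorname{Re}f'(t_0)|=\frac{k|\tau'(t_0)|}{2\sqrt{1-\tau_0}}\,\big|x_1+\partial_1\log h_{\tau_0}\big|\ge ckB|\tau'(t_0)| .
$$
By (6), $k\le C\sqrt{q\ell}$, and therefore $\theta'(t_0)\le C\sqrt{q\ell}/(B\omega)$. For $B<2$, this inequality follows from step i.

**iii. A radial oscillation.** Let $n=2\lfloor d/2\rfloor$, and let $C_1$ be a large universal constant. If $n<C_1\ell$, step i already gives $\theta'(t_0)\le C\sqrt{\ell/d}/\omega$. Otherwise put
$$
\eta=\sqrt{C_1\ell/n}\le1,\qquad\zeta=\frac{1/n+i\eta}{\tau_0},\qquad H(y)=1+\operatorname{Re}\big(Ae^{-\zeta Q(y)/2}\big),
$$
where $Q(y)=y_1^2+\dots+y_n^2$ and $A\in\mathbb C$ is chosen below. The function $h_\tau(x)-1$ is the average of
$$
A(1+\zeta\tau)^{-n/2}\exp\Big(-\frac{\zeta(1-\tau)Q(x)}{2(1+\zeta\tau)}\Big)
$$
and the same expression with $\bar A,\bar\zeta$ in place of $A,\zeta$. Since $n$ is even, $h$ is holomorphic away from $E=\{-1/\zeta,-1/\bar\zeta\}$.

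Set $\tau_*=\tau_0/(1-i\eta)$. Then $h_{\tau_*}(0)=1+(Af_++\bar Af_-)/2$, where
$$
f_+=\Big(\frac{1-i\eta}{1+1/n}\Big)^{n/2},\qquad f_-=\Big(\frac{1-i\eta}{1+1/n-2i\eta}\Big)^{n/2}.
$$
Here $|f_+|\ge e^{C_1\ell/8-1/2}$ and $|f_-|\le1$. The real-linear map $A\mapsto Af_++\bar Af_-$ is therefore invertible. We can choose $A$ so that
$$
h_{\tau_*}(0)=0,\qquad|A|\le\frac2{|f_+|-1}\le8e^{-C_1\ell/8}.
$$

To check the curvature, note that $|e^{-\zeta Q/2}|=e^{-Q/(2n\tau_0)}$ and $Qe^{-Q/(2n\tau_0)}\le n\tau_0$. Differentiating twice and using $1/\tau_0\le e^\ell$ gives
$$
\|\nabla^2\log H\|\le C|A|\big(|\zeta|+n\tau_0|\zeta|^2\big)\le CC_1\ell\,e^{\ell-C_1\ell/8}\le e^{-\ell}/4
$$
for large $C_1$. Thus $\pi_H\in\mathsf P_\kappa$.

By Lemma C.2 with $z=0$, the function $\tau(t)$ omits $\tau_*$ and $\bar\tau_*$. These satisfy
$$
|\tau_*-\tau_0|\le\eta\tau_0\le|\tau_*-\bar\tau_*|\le2\eta\tau_0 .
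$$
Lemma C.1 and (6) give $\theta'(t_0)\le C\sqrt{\ell/d}/\omega$.

Steps i, ii and iii bound the three terms of $\theta'(t_0)\mu(\theta(t_0))$ by $C/\omega$ each. ∎

## D Proofs of Theorem 3.1 and Corollary 4.1

### D.1 The Total Cost

We first show that
$$
\int_0^{\theta_\sigma}\mu\,d\theta\asymp\int_{1/2}^{\theta_\sigma}\mu\,d\theta\asymp\Lambda. \tag{9}
$$
Where $\cosh^2\theta\le\kappa$, we have $\mu\asymp B+\sqrt d$. This part of either interval has length of order $\log\kappa_\sigma$, since $\operatorname{arccosh}\sqrt2>0.88$.

On the remaining part, substitute $y=\log(\cosh^2\theta/\kappa)\in[0,L]$. Then $dy\asymp d\theta$, $\ell\asymp1+y$ and $q\asymp e^y$. The first two terms of $\mu$ contribute an amount of order $L+\sqrt d(\sqrt{1+L}-1)$, and the third contributes at most $CB$. Adding the two parts proves (9).

### D.2 No Schedule Is Wider than $C/\Lambda$

Suppose a schedule has width greater than $\omega$. Proposition 3.3 applies at every $t\in(0,1)$ with $\theta(t)\ge1/2$. Moreover, $\theta$ is continuous on $[0,1]$, because the Gaussian trajectories make $\tanh^2\theta(t)$ holomorphic on $S_\omega$. Integrating the speed limit in $t$ gives
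$$
\int_{1/2}^{\theta_\sigma}\mu\,d\theta\le C/\omega .
$$
By (9), $\omega_\star\le C/\Lambda$.

### D.3 The Retimed Schedule Attains $c/\Lambda$

We have $\vartheta'(\rho)=\sqrt m\operatorname{cn}\rho/\operatorname{dn}\rho=\sqrt m\operatorname{sn}(\rho+K)$. Let $K'\ge\pi/2$ be the complementary quarter-period. On the lines $|\operatorname{Im}\rho|=K'/2$, the classical identity $|\operatorname{sn}\rho|=m^{-1/4}$ holds. By periodicity and the maximum principle, $\vartheta$ is holomorphic and $1$-Lipschitz on $\overline{S_{1/4}}$.

Let $\theta_0$ be real and $|\theta-\theta_0|\le1/4$. Then $|\cosh\theta/\cosh\theta_0-1|\le e^{1/4}-1$. It follows that $q(\theta)$ and $\ell(\theta)$ have arguments in $[-0.6,0.6]$, and moduli comparable to their values at $\theta_0$. The same then holds for each term of $\mu(\theta)$. Thus $\Gamma$ is holomorphic on $\overline{S_{1/4}}$, and
$$
\operatorname{Re}\Gamma'(\rho)\ge c\,\mu(\vartheta(\operatorname{Re}\rho))\ge c .
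$$
Integrating along segments gives
$$
|\Gamma(\rho_1)-\Gamma(\rho_2)|\ge c|\rho_1-\rho_2|,\qquad|\operatorname{Im}\Gamma(\rho)|\ge c\,\mu(\vartheta(\operatorname{Re}\rho))\,|\operatorname{Im}\rho|. \tag{10}
$$
So $\Gamma$ is injective and proper, and it maps the boundary of $S_{1/4}$ outside $S_{c_2}$ for a small universal $c_2$. The set $\Gamma(S_{1/4})\cap S_{c_2}$ is therefore nonempty, open and closed in $S_{c_2}$. Hence $\Gamma^{-1}$ is holomorphic on $S_{c_2}$.

After decreasing $c_2$, the second inequality in (10) and the Lipschitz bound on $\vartheta$ show that $\vartheta\circ\Gamma^{-1}$ maps $S_{c_2}$ into $\mathcal D$. By Proposition 3.2, the retimed schedule has width at least $c_2/\Gamma(K)$. Its phase is holomorphic on the same strip, because the Jacobi amplitude is holomorphic on $S_{K'}$.

It remains to bound $\Gamma(K)$. On $[0,K]$ we have $\vartheta'=\sqrt{1-\sigma^2\cosh^2\vartheta}$. Since $\theta_\sigma>1.3$, we also have $1-\sigma^2\cosh^2\theta\ge c\min\{1,\theta_\sigma-\theta\}$ on $[0,\theta_\sigma]$. Consequently,
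$$
\Gamma(K)\le C\int_0^{\theta_\sigma}\frac{\mu(\theta)\,d\theta}{\sqrt{\min\{1,\theta_\sigma-\theta\}}}\le C\int_0^{\theta_\sigma}\mu\,d\theta\le C\Lambda .
$$
The middle step uses Chebyshev's integral inequality on $[\theta_\sigma-1,\theta_\sigma]$, where $\mu$ decreases and the weight increases. This proves Theorem 3.1. ∎

### D.4 Proof of Corollary 4.1

For $\widehat\kappa=\sigma^{-2}$, we have $\theta(t)=\vartheta(Kt)$ and $K\asymp\log(1/\sigma)$. Since $\mu\le C(B+\sqrt d)$, Proposition 3.2 gives width at least $c/((B+\sqrt d)K)$.

For general $\widehat\kappa$, we have $\widehat K\asymp\log(2\widehat\kappa)$. With the corresponding Jacobi functions evaluated at $\widehat Kt$,
$$
\theta'(t)=\frac{\widehat K\sqrt{1-\sigma^2}\,\operatorname{cn}\operatorname{dn}}{\sigma^2+(1-\sigma^2)\operatorname{cn}^2}.
$$
Suppose the width exceeds $\omega$. Where $\theta=1/2$, we have $\operatorname{dn}\ge\operatorname{cn}\ge0.8$, so Proposition 3.3 gives $1/\omega\ge c(B+\sqrt d)\widehat K$. This proves both claims when $\widehat\kappa\ge1/\sigma$.

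If $\widehat\kappa<1/\sigma$, consider the time at which $\operatorname{cn}=\sigma$. There $\theta\ge1/2$ and $\operatorname{dn}\ge\widehat\kappa^{-1/2}\ge\sqrt\sigma$. Hence $\theta'\ge c\sigma^{-1/2}$ and $\mu\ge c\sqrt{d/\log(1/\sigma)}$. Proposition 3.3 now gives $1/\omega\ge c\sqrt d\log(1/\sigma)$. ∎

## E Proof of Theorem 4.2: The Score-Oracle Lower Bound

We use the targets $\pi_H$ of Appendix C.1, with $v=3/4$ and $H$ depending only on $y_1$. Let $\phi_a$ be the centered Gaussian density on $\mathbb R$ with variance $a$.

Run the algorithm on the target with $H\equiv1$, and let $N\le cB$ be its number of queries. Query $j$ receives the same answer under $\pi_H$ whenever
$$
\mathbb EH'(m_j+\sqrt{\tau_j}\,G_1)=0, \tag{11}
$$
where $m_j\in\mathbb R$ and $\tau_j\in[0,1)$ are determined by the query.

Let $\mathcal I=\{k\in\mathbb Z:B/4\le k\pi\le B/2\}$ and $n=|\mathcal I|$. For coefficients $|c_k|\le1$, define an even function $H$ by
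$$
H(0)=1,\qquad H'(y)=\frac1{10n}\sum_{k\in\mathcal I}c_k\big(\phi_1(y-k\pi)-\phi_1(y+k\pi)\big).
$$
Then $|H-1|$, $|H'|$ and $|H''|$ are at most $1/10$, so $\pi_H\in\mathsf P_\kappa$. Condition (11) becomes $\sum_kc_kg_j(k\pi)=0$, where
$$
g_j(y)=\phi_{1+\tau_j}(y-m_j)-\phi_{1+\tau_j}(y+m_j).
$$

**Choosing the coefficients.** Let $g$ lie in the span of the $g_j$. It is a linear combination of at most $2N$ Gaussians, each of variance less than $2$. We claim that $1+e^{-1}\cos y-g(y)$ has at most $4N$ sign changes.

The argument adapts the heat-flow count of Kalai et al. (2010). Start from the nonnegative measure $(1+\cos y)\,dy$, and run the heat flow for total variance $2$. For each Gaussian in $-g$, insert a signed point mass when the remaining variance equals that Gaussian's variance. The final function is $1+e^{-1}\cos y-g(y)$. Each insertion adds at most two sign changes, and Gaussian convolution adds none (Karlin, 1968). This proves the claim.

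If $|g(k\pi)-1|<1/e$, this function has sign $(-1)^k$ at $k\pi$. So at most $4N$ pairs of adjacent indices both satisfy that inequality. For small $c$ and large $B$, at least $(n-1-4N)/2\ge n/4$ indices violate it.

The all-ones vector therefore has $\ell^1$-distance at least $n/(4e)$ from the span of the vectors $(g_j(k\pi))_{k\in\mathcal I}$. By duality, there are coefficients $|c_k|\le1$ that satisfy (11) for every $j$ and have $\sum_kc_k\ge n/(4e)$. With these coefficients, the algorithm makes the same queries and returns the same estimate on both targets.

**Separating the endpoints.** As $B\to\infty$, we have $H=1+o(1)$ on $|y|\le B/8$ and $H\ge1+1/(40e)-o(1)$ on $y\ge0.6B$, uniformly over the coefficients chosen above. At the terminal time, $\sigma\le1/2$ gives $\sqrt{1-\tau}\ge3/\sqrt{13}>0.8$. For large $B$, it follows that
$$
\frac{h_\tau(x)}{\mathbb EH(G)}\ge1+\frac1{120}\qquad\text{whenever }x_1\ge B .
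$$

The flow in the first coordinate preserves quantiles. Let $\overline\Phi$ be the standard Gaussian tail function, and let $x_*$ be the first coordinate of the normalized endpoint under $\pi_H$. Then
$$
x_*>B,\qquad\overline\Phi(B)\ge\Big(1+\frac1{120}\Big)\overline\Phi(x_*).
$$
Since $-(\log\overline\Phi)'(x)\le x+1$ for $x\ge0$, we obtain $x_*-B\ge c/B$.

Under $H\equiv1$, the normalized endpoint is $Be_1$. The common normalization satisfies $A_v\ge\sqrt{3/4}$, so the two true endpoints differ by at least $c/B$. The algorithm errs by at least half of this distance on one of the two targets. ∎
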